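# A Short Proof of the Branch Bound for Non-Convex P-norm Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit Euclidean projection onto the $L_p$ ball in $\mathbb{R}^n$ for $0<p\le 1$. Das Gupta and Kumar showed that the search for a global optimum reduces to at most $2n$ equations in one unknown. We give a short, self-contained proof. It moves two coordinates along one arc, never compares the roots of different equations, and needs no separate case for repeated data. As a supplement, we show that for $p<1$ three of the equations suffice, and that bisection identifies them. We do not bound the cost of solving the one equation among these that can be non-monotone.

## 1. Introduction

Sparse and heavy tailed signals are often modeled by an $L_p$ prior with $p<1$. Given data $\mathbf v\in\mathbb R^n$ and the error $f(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|_2^2$, the prior can be imposed in two ways:

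1. as a projection, minimizing $f(\mathbf x)$ subject to $\sum_k|x_k|^p\le z$, or
2. as a penalty, minimizing $f(\mathbf x)+\theta\sum_k|x_k|^p$.

The penalty problem splits into scalar problems with known solutions [8], but for $p<1$ its solutions miss whole intervals of $z$ [4, 11]. Projection therefore needs its own analysis. Bahmani and Raj [1] derive structural properties of the projected point. Yang et al. [10] compute stationary points by reweighting. Won et al. [9] apply bisection to the dual, where a duality gap may remain. Das Gupta and Kumar [4] reduce the global problem to a short list of scalar equations, and this reduction is the result we prove again.

### 1.1. Stationarity and the number of branches

For $p<1$, each coordinate of a stationary point is either zero or one of up to two roots, left and right, of a scalar equation. This allows up to $3^n$ patterns. The main result of [4] (Props. 2.1–2.3 there) is that $2n$ patterns suffice. The support consists of the largest data entries, and only the smallest non-zero coordinate can be a left root.

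The proof in [4] follows the roots as the data vary and plays their order against the order of the data. We use a single observation instead. The terms of the Lagrangian are all concave on *the same* interval $(0,m)$. Two coordinates in that interval would place the point at a local *maximum* of the error along an arc of the boundary. So at most one coordinate lies there, and it is automatically the smallest non-zero one.

The ingredients have precedents. The swap in part (a) below is the usual one [1, 4, 5]. The number $m$ appears in [4, Eq. 8], and Chen et al. [3] use such a threshold to bound the non-zero entries of penalized solutions. The principle that two variables cannot both lie in a region of increasing returns is classical in resource allocation [7]; see also [2]. Yukawa and Amari [11] study second order conditions for $L_p$ constraints, and note in a planar example that two left roots give a local maximum of the penalized error. Our contribution is to use this principle, with the common threshold, in place of the whole root comparison.

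## 2. Projection of non-negative data

By a projection we mean a global minimizer, which exists because the ball is compact. If $\mathbf v$ lies in the ball, it is its own projection. Moreover $(x_k-v_k)^2\ge(|x_k|-|v_k|)^2$, with equality exactly when $x_kv_k\ge0$, so signs can be removed and restored afterwards. It remains to study

$$\min_{\mathbf x\ge 0} f(\mathbf x)\quad\text{s.t.}\quad\sum_k x_k^p\le z. \tag{1}$$

Inequalities between vectors are read entrywise.

**Theorem 2.1.** *Let $0<p\le1$, $\mathbf v\ge0$ and $0<z<\sum_k v_k^p$. Every global minimizer $\mathbf x$ of (1) satisfies $\mathbf x\le\mathbf v$, $\sum_k x_k^p=z$, and the following.*

*(a) If $v_i>v_j$, then $x_i\ge x_j$. In particular, $x_i=0$ then forces $x_j=0$.*

*(b) There is a $\theta\ge0$ such that each non-zero $x_k$ is a root of*

$$t-v_k+p\theta t^{p-1}=0,\qquad t>0. \tag{2}$$

*(c) If $i\ne j$ and $x_i\ge x_j>0$, then $x_i$ is the largest root of its equation (2).*

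**Proof:** If $x_k>v_k$, lowering $x_k$ to $v_k$ would improve $\mathbf x$. If the constraint were slack, so would a short step towards $\mathbf v$. Now take $i\ne j$, hold the other coordinates fixed, and let the pair $(x_i,x_j)$ move on the feasible arc

$$\Gamma=\{(s,t)\ge0:\ s^p+t^p=x_i^p+x_j^p\}.$$

(a) Moving to $(x_j,x_i)\in\Gamma$ changes $f$ by $(x_i-x_j)(v_i-v_j)$, so this product is non-negative.

(b) If $x_i,x_j>0$, the derivative of $f$ along the tangent $(x_i^{1-p},-x_j^{1-p})$ of $\Gamma$ vanishes. Hence $x_k^{1-p}(v_k-x_k)\ge 0$ has the same value for all non-zero $x_k$. Call this value $p\theta$.

(c) Put $L_k(t)=\frac12(t-v_k)^2+\theta t^p$, so that (2) reads $L_k'(t)=0$. For every $k$,

$$L_k''(t)=1-(m/t)^{2-p},\qquad m=[p(1-p)\theta]^{1/(2-p)}. \tag{3}$$

Suppose $x_i<m$. The function $L_i(s)+L_j(t)$ is strictly concave on the open square $(0,m)^2$, so its stationary point $(x_i,x_j)$ is its strict maximum there. On $\Gamma$ this function equals $f$ plus a constant. Every other point of $\Gamma$ in the square therefore improves $\mathbf x$, a contradiction. Hence $x_i\ge m$. Since $L_i'$ is strictly increasing beyond $m$, it has no larger root. □

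Thus a coordinate that is not the largest root is strictly smaller than every other non-zero coordinate. There is at most one such coordinate, and by (a) its data entry is smallest on the support. This proves Props. 2.1–2.3 of [4].

### 2.1. The resulting search

We now count the branches. Zero data entries project to zero, so we drop them and sort the rest as $v_1\ge\dots\ge v_n>0$. By (3), Eq. (2) has at most two roots. We write them as $l_k(\theta)\le r_k(\theta)$, with $l_k=r_k$ when the root is unique. For $1\le\rho\le n$, and for those $\theta\ge 0$ at which the roots exist, define

$$\begin{aligned}
\mathbf x^{\rho,R}(\theta)&=(r_1,\dots,r_{\rho-1},r_\rho,0,\dots,0),\\
\mathbf x^{\rho,L}(\theta)&=(r_1,\dots,r_{\rho-1},l_\rho,0,\dots,0).
\end{aligned}\tag{4}$$

**Proposition 2.2.** *Under the assumptions of Theorem 2.1, and up to permuting coordinates with equal data, every projection lies on one of the $2n$ branches (4), at a solution $\theta$ of the scalar equation $\sum_k x_k(\theta)^p=z$. Among all solutions of these equations, one with least error gives a projection.*

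**Proof:** By (a), such a permutation makes $\mathbf x$ non-increasing. Let $\rho$ be its number of non-zero entries. Parts (b) and (c), with $j=\rho$, give (4). The candidates are all feasible and include a projection, so the best one is a projection. □

This is the reduction behind Algorithm 1 of [4], and it completes the proof of the main result.

The range of $\theta$ is explicit. For $p=1$ the only root is $v_k-\theta$, with $\theta<v_k$. For $p<1$ put $\tau=\frac{1-p}{2-p}$. At $\theta=0$ the only root is $v_k$. For $\theta>0$, $L_k'$ tends to $+\infty$ at both ends of $(0,\infty)$ and has minimum $L_k'(m)=m/\tau-v_k$. So roots exist exactly when

$$0\le\theta\le\frac{(\tau v_k)^{2-p}}{p(1-p)},$$

and at the upper end they merge at $\tau v_k$. This recovers Prop. 2.4 of [4].

## 3. From $2n$ branches to three

This section is a supplement and is not used above. We have not seen its statements in the literature on $L_p$ projection. Assume $0<p<1$ and $v_1\ge\dots\ge v_n>0$, and put $Z=\sum_k v_k^p$. We take all projections to be non-increasing, as in Prop. 2.2. We also allow $z=0$ and $z=Z$, where the projections are $\mathbf 0$ and $\mathbf v$.

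A root $t$ of (2) satisfies $v_k/t=1+(m/t)^{2-p}/(1-p)$. Together with the shape of $L_k'$, this gives

$$t=r_k(\theta)\iff t\ge m\iff t\ge\tau v_k. \tag{5}$$

Also $r_k(\theta)$ is strictly decreasing in $\theta$, because $L_k'\ge0$ on $[r_k(\theta),\infty)$ and $L_k'(t)$ increases strictly with $\theta$.

**Proposition 3.1.** *Let $\mathbf x,\mathbf x'$ be projections for bounds $0\le z<z'\le Z$.*

*(i) If $x_i\ge\tau v_i$ whenever $x_i'>x_i$, then $\mathbf x\le\mathbf x'$.*

*(ii) In all cases, $\mathbf x'$ has at least as many non-zero entries as $\mathbf x$.*

**Proof:** (i) Use the variables $y_i=x_i^p$ and $y_i'=(x_i')^p$, with costs $c_i(y)=\frac12(y^{1/p}-v_i)^2$. Writing $t=y^{1/p}$, we have $p\,c_i'(y)=t^{1-p}(t-v_i)$, which is strictly increasing for $t\ge\tau v_i$. So $c_i$ is strictly convex on $[y_i,y_i']$ for each $i$ in $I=\{i:y_i'>y_i\}$.

Suppose $\delta=y_j-y_j'>0$ for some $j$. Then $\sum_{i\in I}(y_i'-y_i)\ge z'-z+\delta>\delta$. Choose $\alpha\in(0,1)$ so that the numbers $d_i=\alpha(y_i'-y_i)$, $i\in I$, add up to $\delta$. Exchange $y_j$ with $y_j'$, and replace $(y_i,y_i')$ by $(y_i+d_i,\,y_i'-d_i)$ for $i\in I$. Both vectors stay non-negative and keep their sums. By strict convexity their combined cost falls, which contradicts the optimality of one of them.

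(ii) Suppose the support sizes satisfy $\rho>\rho'$. Any $i$ with $x_i'>x_i$ has $i\le\rho'<\rho$, so $x_i\ge\tau v_i$ by Theorem 2.1(c) and (5). Then (i) gives $0<x_\rho\le x'_\rho=0$, a contradiction. □

We compare an arbitrary projection with those supplied by the penalty problem. Its thresholds are known [8], and the passage from penalized to constrained minimizers is standard [6]. For $1\le k\le n$ let

$$\theta_k=\max_{t>0}\,t^{1-p}\Big(v_k-\frac t2\Big)=\frac{(2\tau v_k)^{2-p}}{2(1-p)},\qquad \mathbf w^k=\mathbf x^{k,R}(\theta_k),\qquad z_k=\sum_i (w_i^k)^p.$$

Set $\mathbf w^0=\mathbf 0$, $z_0=0$ and $z_{n+1}=Z$.

**Proposition 3.2.** *Each $\mathbf w^k$ is well defined and is a projection for the bound $z_k$, and $z_0<z_1<\dots<z_{n+1}$. If $z_k<z<z_{k+1}$, every non-increasing projection lies on one of*

$$\mathbf x^{k,R},\qquad \mathbf x^{k+1,R},\qquad \mathbf x^{k+1,L},$$

*where branches with index $0$ or $n+1$ are omitted.*

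**Proof:** We have $\theta_1\ge\dots\ge\theta_n>0$ and

$$L_i(t)-L_i(0)=t^p\big[\theta-t^{1-p}(v_i-t/2)\big].$$

Take $\theta=\theta_k$. For $i>k$, the point $0$ minimizes $L_i$ on $[0,\infty)$. For $i\le k$, some positive point does. At that point $L_i'=0$ and $L_i''\ge0$, so it equals $r_i(\theta_k)$. Hence $\mathbf w^k$ minimizes $f(\mathbf x)+\theta_k\sum_i x_i^p$ over $\mathbf x\ge0$, and so it minimizes $f$ subject to $\sum_i x_i^p\le z_k$.

From $\mathbf w^k$ to $\mathbf w^{k+1}$ no entry decreases and a positive entry is added. Also $r_i(\theta_n)<v_i$ for all $i$. So the $z_k$ increase strictly.

Let $\mathbf x$ be a projection for $z\in(z_k,z_{k+1})$. By Prop. 3.1(ii), its support size is $k$ or $k+1$. If it is $k$, only the first $k$ entries can grow from $\mathbf w^k$ to $\mathbf x$, and these entries of $\mathbf w^k$ are right roots. Prop. 3.1(i) gives $x_k\ge w_k^k\ge\tau v_k$, so $x_k$ is a right root by (5). □

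The loop over all support sizes can therefore be replaced by the following procedure.

**Algorithm 1.** Projection for $0<p<1$, $\mathbf v>0$ and $0<z<Z$.

1. Sort $\mathbf v$. Find $k$ with $z_k\le z<z_{k+1}$ by bisection, evaluating $O(\log n)$ of the $z_k$.
2. If $z=z_k$, take $\mathbf w^k$.
3. Otherwise solve $\sum_i x_i(\theta)^p=z$ on the branches of Prop. 3.2, and take a solution of least error.
4. Undo the sorting.

On the two right branches the sum is strictly decreasing in $\theta$, so each has at most one solution. Only the left branch can require a global one dimensional search.

## 4. Comparisons

### 4.1. Comparison with earlier proofs

Part (a) is proved as before. Part (b) uses one derivative along $\Gamma$, so it needs neither the discussion of constraint qualifications in [4] nor the normal cones of [10].

The main saving is in part (c). The argument in [4] is also brief, but it relies on three facts that are illustrated there by plots:

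1. Eq. (2) has a left and a right root.
2. The left root decreases as the data entry grows.
3. Every right root lies above every left root, even for different data entries.

It then applies the ordering property twice. That property says nothing when $v_i=v_j$, so the bound of two branches per support needs a further argument for repeated data. The appendix of [1] contains the swap argument and a lemma on the two roots. As we recall it, equal entries are treated there by a separate second derivative computation.

Our proof of (c) uses only the sign of (3). It uses neither the ordering property nor any dependence of the roots on the data, and it treats equal and unequal entries alike.

### 4.2. An exact example

Take $p=\frac12$, $z=2$ and $\mathbf v=(c,c)$ with $c>1$, so that $\tau=\frac13$. The non-increasing boundary points are $\mathbf x=((1+s)^2,(1-s)^2)$ for $0\le s\le1$, and

$$f=(s^2-c+3)^2+4c-8.$$

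Here $z_1=\sqrt{2c/3}$ and $z_2=2z_1$, so Prop. 3.2 applies with $k=1$ for $\frac32<c<6$. Each of its three branches occurs:

| $c$ | projection | branch |
|---|---|---|
| $2$ | $(1,1)$ | $\mathbf x^{2,R}$ |
| $13/4$ | $(9/4,\,1/4)$ | $\mathbf x^{2,L}$ |
| $5$ | $(4,0)$ | $\mathbf x^{1,R}$ |

For $c>3$, the boundary point $(1,1)$ satisfies (a) and (b), and both its entries are left roots. Ordering and stationarity cannot exclude it. It is a local maximum of $f$ along the arc, as the proof of (c) predicts.

## 5. Conclusion

The reduction of $L_p$ projection to $2n$ scalar equations follows from three facts about an optimal pair of coordinates on one arc: its mirror image is no better, it is stationary, and it is not a strict local maximum. For $0<p<1$, an exchange between two projections further reduces the search to three equations. The conjecture in [4] on the shape of the left branch, on which the polynomial running time proposed there depends, is neither used nor settled here.
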